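\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sig}{\mathcal{H}}
\newcommand{\tsig}{\tilde{\mathcal{H}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}

\title{A Short Convergence Proof for the Iterative Block Matrix Inversion (IBMI)
Algorithm for Symmetric Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The IBMI algorithm approximates the inverse of a symmetric positive definite matrix
$\A\in\mathbb{R}^{p\times p}$ by repeated block matrix inversion. Paterson, Pestana and
Dolean bounded its error for two non-overlapping blocks, and obtained convergence in that
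case from a theorem on spectral radii. We prove both results without any spectral radius
argument. If the error is measured relative to $\A^{-1}$ itself, the block inversion formula
shows in one line that each update multiplies it by at most $1-1/\kappa$, where $\kappa$ is
the condition number of $\A$. A short supplementary argument gives the factor
$1-1/(K\kappa)$ per iteration for $K$ blocks that may overlap and together contain every
index. The results hold in exact arithmetic, for every symmetric initial guess.
\end{abstract}

\section{Introduction}\label{sec:intro}

The inverse $\sig=\A^{-1}$ of a symmetric positive definite matrix is needed whenever one
passes between a covariance matrix and a precision matrix, and it is expensive to form when
$\A$ is large. The iterative block matrix inversion (IBMI) algorithm of Paterson, Pestana
and Dolean \cite{PPD} approximates $\sig$ while inverting only principal sub-matrices of
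$\A$. It rests on the identity
\begin{equation}\label{eq:intro}
 \sig_{\I}=\A_{\I}^{-1}+B\,\sig_{\I^c}B^\top,\qquad B=\A_{\I}^{-1}\A_{\I,\I^c},
\end{equation}
in which $\I$ is a set of indices, $\I^c$ is its complement, and subscripts select
sub-matrices. The algorithm replaces $\sig_{\I^c}$ by the current approximation and cycles
through several sets $\I$.

The main theorem of \cite{PPD}, Theorem 3.2, treats two complementary sets $\I_1$ and
$\I_2$. It bounds the error in the $\I_2$ block after $r$ iterations by $\|M\|_2^{2r}$ times
the initial error, where
\begin{equation}\label{eq:M}
 M=\A_{\I_2}^{-1}\A_{\I_2,\I_1}\A_{\I_1}^{-1}\A_{\I_1,\I_2},
\end{equation}
and it asserts convergence for every symmetric positive definite initial guess. After deriving
the error recurrence, the proof takes three further steps. A theorem on positive definite
block matrices \cite[Theorem 7.7.7]{HJ} shows that a related product has spectral radius less
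than one, this is transferred to $M$, and the theorem that $\rho(M)<1$ implies $M^r\to0$ is
applied. (The conclusion printed there is $\|M\|_2^{2r}\to0$. This can fail, as
Section~\ref{sec:example} shows, but retaining $\|M^r\|_2^2$ repairs the argument.)

Other routes are available from the literature. The matrix $M$ propagates the error of the
two-block Gauss--Seidel method, and the IBMI iterates obey the covariance recurrence of a
Gaussian Gibbs sampler. Roberts and Sahu \cite{RS} and Fox and Parker \cite{FP} analysed such
samplers through the spectral radius of the Gauss--Seidel iteration matrix. Alternatively, one
can introduce $\A$-orthogonal projections and prove that their product is a strict
contraction, as for multiplicative Schwarz methods \cite{BPWX,XZ}. The IBMI update is also a
block BFGS update, whose randomised form was analysed by Gower and Richt\'arik \cite{GR}.

The idea closest to ours is due to Sid\'en et al.\ \cite[\S3.1]{SLBV}. Reading
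\eqref{eq:intro} as the law of total variance, they observed that its first term carries no
sampling error. For a single index $i$, the relative root-mean-square error of a Monte Carlo
variance estimate is therefore multiplied by $1-1/(\A_{ii}\sig_{ii})$. We turn this
observation into a deterministic matrix inequality that can be iterated. Proving that an
iteration converges by exhibiting a decreasing quadratic form is also classical; see Stein
\cite{Stein}. Here no such form has to be constructed, because $\sig$ provides it.

\subsection{Main Contributions}

Throughout, $\A$ is symmetric positive definite with 2-norm condition number $\kappa$, the
initial guess is symmetric, and arithmetic is exact.
\begin{itemize}
\item \textbf{A direct proof of the two-block theorem.} We prove the error bound and the
convergence statement of \cite[Theorem 3.2]{PPD}, together with convergence of the whole
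matrix. The three spectral steps above are replaced by the single line \eqref{eq:key}. The
proof uses no Schur complements, projections or eigenvalues of non-symmetric matrices, and
none of the results cited above.
\item \textbf{An explicit rate.} For two non-overlapping blocks, the same line shows that $r$
iterations multiply the 2-norm error in the $\I_2$ block by at most
$\kappa(1-1/\kappa)^{2r}$. This factor always tends to zero.
\item \textbf{Several overlapping blocks.} For $K$ sets that together contain every index,
convergence is supported in \cite{PPD} by experiments. As a supplement, we prove it by adding
a standard subspace correction estimate to the same argument. We claim no priority for this
extension: the estimate is of a well-known type, and the recent thesis \cite{Thesis} treats
the same subject, but we have not been able to consult its main text.
\end{itemize}
Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} contains the proof of
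the main theorem. Overlapping blocks are treated in Section~\ref{sec:multi}. An example
follows in Section~\ref{sec:example}, and Section~\ref{sec:disc} closes with a discussion.

\section{The IBMI Algorithm}\label{sec:alg}

We first derive the block inversion formula, and then describe how it is iterated. All index
sets are non-empty proper subsets of $\{1,\dots,p\}$.

\subsection{Exact and Approximate Block Inversion}

Fix a set $\I$, list its indices first, and put $B=\A_{\I}^{-1}\A_{\I,\I^c}$. Multiplying
the first block row of $\A\sig=\Id$ by $\A_{\I}^{-1}$ gives
\begin{equation}\label{eq:row}
 \sig_{\I,\I^c}=-B\,\sig_{\I^c},\qquad \sig_{\I}=\A_{\I}^{-1}-B\,\sig_{\I^c,\I}.
\end{equation}
Since $\sig$ is symmetric, it follows that
\begin{equation}\label{eq:exact}
 \sig=\begin{bmatrix}
 \A_{\I}^{-1}+B\,\sig_{\I^c}B^\top & -B\,\sig_{\I^c}\\
 -\sig_{\I^c}B^\top & \sig_{\I^c}\end{bmatrix}.
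\end{equation}
The \emph{update with $\I$} takes a symmetric approximation $\tsig_{\I^c}$ and returns the
symmetric matrix
\begin{equation}\label{eq:update}
 \tsig=\begin{bmatrix}
 \A_{\I}^{-1}+B\,\tsig_{\I^c}B^\top & -B\,\tsig_{\I^c}\\
 -\tsig_{\I^c}B^\top & \tsig_{\I^c}\end{bmatrix}.
\end{equation}

\subsection{The Iteration}

The inputs are sets $\I_1,\dots,\I_K$ and an initial guess $\tsig^{(0,K)}_{\I_1^c}$ for
$\sig_{\I_1^c}$. One iteration performs the updates with $\I_1,\dots,\I_K$ in turn, each
reading its block $\tsig_{\I_k^c}$ from the latest approximation. As in \cite{PPD},
$\tsig^{(r,k)}$ is the result of the $k$th update of iteration $r$. We study the infinite
sequence of iterates, so no stopping test is imposed.

In the two-block non-overlapping case, $K=2$ and $\I_2=\I_1^c$. Each update then reads exactly
the diagonal block that the preceding update computed.

\section{Convergence for Two Non-Overlapping Blocks}\label{sec:conv}

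For symmetric matrices, $X\preceq Y$ means that $v^\top Xv\le v^\top Yv$ for all $v$, and
$\pm X\preceq Y$ means that both $X\preceq Y$ and $-X\preceq Y$. We need two basic facts.
First, $X\preceq Y$ implies $CXC^\top\preceq CYC^\top$ for any $C$, so inequalities pass in
particular to principal sub-matrices. Second, $\alpha\Id\preceq X\preceq\beta\Id$ holds
exactly when the eigenvalues of $X$ lie in $[\alpha,\beta]$, so $\pm X\preceq c\,\Id$ is
equivalent to $\|X\|_2\le c$.

Let $a$ and $b$ be the smallest and largest eigenvalues of $\A$, and set $\kappa=b/a$ and
$\theta=1-1/\kappa\in[0,1)$. Then $a\Id\preceq\A_{\I}\preceq b\Id$ and
$b^{-1}\Id\preceq\sig_{\I}\preceq a^{-1}\Id$ for every $\I$, and therefore
\begin{equation}\label{eq:share}
 \A_{\I}^{-1}\succeq b^{-1}\Id\succeq\kappa^{-1}\sig_{\I}.
\end{equation}
In words, the term of \eqref{eq:intro} that is computed exactly makes up at least a fraction
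$1/\kappa$ of $\sig_{\I}$. Only the remainder can inherit an error, which is the content of
the following lemma.

\begin{lemma}\label{lem}
Let $\A$ be symmetric positive definite, and let $E=\tsig-\sig$ be the error of the update
\eqref{eq:update}. Then $E_{\I}=BE_{\I^c}B^\top$, and for $\varepsilon\ge0$,
\[
 \pm E_{\I^c}\preceq\varepsilon\,\sig_{\I^c}
 \quad\Longrightarrow\quad
 \pm E_{\I}\preceq\theta\varepsilon\,\sig_{\I}.
\]
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:exact} from \eqref{eq:update} gives $E_{\I}=BE_{\I^c}B^\top$. Hence, by
\eqref{eq:exact} and \eqref{eq:share},
\begin{equation}\label{eq:key}
 \pm E_{\I}\;\preceq\;\varepsilon\,B\,\sig_{\I^c}B^\top
 \;=\;\varepsilon\,(\sig_{\I}-\A_{\I}^{-1})
 \;\preceq\;\theta\varepsilon\,\sig_{\I}.
\end{equation}
\end{proof}

The main theorem follows by applying the lemma once for each update.

\begin{theorem}\label{thm}
Let $\A\in\mathbb{R}^{p\times p}$ be symmetric positive definite with inverse $\sig$, let
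$\I_1$ and $\I_2$ partition $\{1,\dots,p\}$, and let the initial guess $\tsig^{(0,2)}_{\I_2}$
be any symmetric matrix. For $r\ge1$, the errors $E_r=\tsig^{(r,2)}_{\I_2}-\sig_{\I_2}$
satisfy
\begin{align}
 \|E_r\|_2&\le
 \bigl\|\A_{\I_2}^{-1}\A_{\I_2,\I_1}\A_{\I_1}^{-1}\A_{\I_1,\I_2}\bigr\|_2^{2r}\,\|E_0\|_2,
 \label{eq:bound1}\\
 \|E_r\|_2&\le\kappa\,(1-1/\kappa)^{2r}\,\|E_0\|_2.\label{eq:bound2}
\end{align}
In particular, $\tsig^{(r,2)}_{\I_2}\to\sig_{\I_2}$ for every symmetric positive definite
initial guess.
\end{theorem}

\begin{proof}
The identity in Lemma~\ref{lem}, used with $\I_1$ and then with $\I_2$, gives
$E_r=ME_{r-1}M^\top$ with $M$ as in \eqref{eq:M}. Taking norms proves \eqref{eq:bound1}.

Put $\varepsilon=b\|E_0\|_2$, so that
$\pm E_0\preceq\|E_0\|_2\Id\preceq\varepsilon\,\sig_{\I_2}$. After $2r$ updates,
Lemma~\ref{lem} gives
\[
 \pm E_r\;\preceq\;\theta^{2r}\varepsilon\,\sig_{\I_2}
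 \;\preceq\;\kappa\,\theta^{2r}\|E_0\|_2\,\Id,
\]
which is \eqref{eq:bound2}.
\end{proof}

This completes the proof of \cite[Theorem 3.2]{PPD}. Convergence of the whole matrix is now
immediate, since the output of \eqref{eq:update} depends continuously on its input. It also
comes with a bound.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm},
$\|\tsig^{(r,2)}-\sig\|_2\le\kappa\,\theta^{2r-1}\|E_0\|_2$ for $r\ge1$. Hence
$\tsig^{(r,2)}\to\sig$.
\end{corollary}

\begin{proof}
The last update of iteration $r$ has $\I=\I_2$. It reads a block whose error $F$ satisfies
$\pm F\preceq\theta^{2r-1}\varepsilon\,\sig_{\I_1}$, with $\varepsilon=b\|E_0\|_2$ as before.
Let $W=\left[\begin{smallmatrix}-B\\ \Id\end{smallmatrix}\right]$. By \eqref{eq:exact} and
\eqref{eq:update}, $\tsig^{(r,2)}-\sig=WFW^\top$ and
$W\sig_{\I_1}W^\top\preceq\sig\preceq a^{-1}\Id$. Therefore
$\pm(\tsig^{(r,2)}-\sig)\preceq\kappa\,\theta^{2r-1}\|E_0\|_2\,\Id$.
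\end{proof}

\begin{remark}\label{rem}
The argument also recovers the exact rate. It works with any $\theta\ge0$ such that
$\sig_{\I_k}-\A_{\I_k}^{-1}\preceq\theta\,\sig_{\I_k}$ for $k=1,2$, and the least such number
is $\rho(M)$. To see this, write $B_k=\A_{\I_k}^{-1}\A_{\I_k,\I_k^c}$, so that $M=B_2B_1$.
By \eqref{eq:row}, the positive semidefinite matrix $\sig_{\I_2}-\A_{\I_2}^{-1}$ equals
$M\sig_{\I_2}$. The least constant for $k=2$ is thus the largest eigenvalue of $M$, and all
eigenvalues of $M$ are non-negative. For $k=1$ the matrix is $B_1B_2$, which has the same
non-zero eigenvalues. Consequently
\[
 \|E_r\|_2\le\kappa\,\rho(M)^{2r}\|E_0\|_2\qquad\text{and}\qquad\rho(M)\le1-1/\kappa,
\]
so the inequality $\rho(M)<1$ used in \cite{PPD} is here a by-product. The rate is attained:
if $Mz=\rho(M)z$ and $E_0=zz^\top$, then $E_r=\rho(M)^{2r}E_0$.
\end{remark}

\section{Convergence for Multiple Overlapping Blocks}\label{sec:multi}

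Nothing in this section is needed for Theorem~\ref{thm}. With more blocks, a single update
need not contract the error, so we apply the reasoning of \eqref{eq:key} to a complete
iteration. The one additional estimate is of the telescoping type used for subspace
correction methods \cite{BPWX,XZ} and cyclic coordinate descent \cite{BT}.

\begin{theorem}\label{thm:multi}
Let $\A\in\mathbb{R}^{p\times p}$ be symmetric positive definite with inverse $\sig$, and
suppose that $\I_1\cup\dots\cup\I_K=\{1,\dots,p\}$. For every symmetric initial guess and
$r\ge1$,
\[
 \|\tsig^{(r,K)}-\sig\|_2\le\kappa\Bigl(1-\frac1{K\kappa}\Bigr)^{r}
 \bigl\|\tsig^{(0,K)}_{\I_1^c}-\sig_{\I_1^c}\bigr\|_2 .
\]
\end{theorem}

\begin{proof}
Let $G_k$ be $\A_{\I_k}^{-1}$ padded with zeros to size $p\times p$, and let
$Q_k=\Id-G_k\A$. When $\I_k$ is listed first,
$Q_k=\left[\begin{smallmatrix}0&-B\\0&\Id\end{smallmatrix}\right]$. Thus \eqref{eq:update} is
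the map $\tsig\mapsto G_k+Q_k\tsig Q_k^\top$, and \eqref{eq:exact} reads
\begin{equation}\label{eq:fixed}
 \sig=G_k+Q_k\sig Q_k^\top .
\end{equation}
One iteration therefore sends the error $E$ to $TET^\top$, where $T=Q_K\cdots Q_1$. We claim
that
\begin{equation}\label{eq:sweep}
 T\sig T^\top\preceq\Bigl(1-\frac1{K\kappa}\Bigr)\sig .
\end{equation}
Given $v\in\mathbb{R}^p$, set $v_K=v$ and $v_{k-1}=Q_k^\top v_k$, so that $v_0=T^\top v$. Put
$d_k=v_k-v_{k-1}=\A G_kv_k$. By \eqref{eq:fixed} and $G_k\A G_k=G_k$,
\begin{equation}\label{eq:drop}
 v_k^\top\sig v_k-v_{k-1}^\top\sig v_{k-1}=v_k^\top G_kv_k=d_k^\top\sig d_k
 \ge b^{-1}\|d_k\|_2^2 .
\end{equation}
Each index $i$ lies in some $\I_k$. The $i$th column of that $Q_k$ is zero, so $v_{k-1}(i)=0$
and $v(i)=d_k(i)+\dots+d_K(i)$. The Cauchy--Schwarz inequality, summed over $i$, gives
$\|v\|_2^2\le K\sum_{k=1}^K\|d_k\|_2^2$. Summing \eqref{eq:drop} over $k$ now yields
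\[
 v^\top\sig v-v_0^\top\sig v_0\ge\frac{\|v\|_2^2}{Kb}\ge\frac{v^\top\sig v}{K\kappa},
\]
which proves \eqref{eq:sweep}.

For the analysis, extend the initial guess to size $p\times p$ using the entries of $\sig$;
the first update does not read these entries. The resulting error $E$ has norm
$e=\|\tsig^{(0,K)}_{\I_1^c}-\sig_{\I_1^c}\|_2$, so $\pm E\preceq be\,\sig$. Applying
\eqref{eq:sweep} $r$ times, and then $\sig\preceq a^{-1}\Id$, gives the result.
\end{proof}

\section{A Numerical Example}\label{sec:example}

A small example shows that convergence cannot be read from \eqref{eq:bound1} alone. Take
$\I_1=\{1\}$, $\I_2=\{2,3\}$ and
\[
 \A=\begin{bmatrix}4&1&10\\1&1&0\\10&0&100\end{bmatrix},
 \qquad\text{for which}\qquad
 M=\frac14\begin{bmatrix}1\\1/10\end{bmatrix}\begin{bmatrix}1&10\end{bmatrix}.
\]
The leading principal minors of $\A$ are $4$, $3$ and $200$, so $\A$ is positive definite.
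Since $\|M\|_2=101/40$, the right-hand side of \eqref{eq:bound1} tends to infinity whenever
$E_0\ne0$. However, $M^2=M/2$, so $E_{r+1}=E_r/4$ for all $r\ge1$, in agreement with
Remark~\ref{rem}.

\section{Discussion}\label{sec:disc}

For a symmetric positive definite matrix and two non-overlapping blocks, convergence of the
IBMI algorithm can be read directly from the formula that defines it. Each update computes a
fixed fraction of a diagonal block of the inverse exactly, and the inherited error is
confined to the remainder. The 2-norm can conceal this, whereas comparison with $\sig$ makes
it a one-line calculation. The same comparison gives convergence for any number of overlapping
blocks that together contain every index.

The bounds in terms of $\kappa$ are worst-case estimates in exact arithmetic. They do not
account for rounding errors, and they do not explain the large gains from overlap reported in
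\cite{PPD}. Explaining those gains would require further information about $\A$, such as the
decay of its entries away from the diagonal.

\end{document}
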